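# Convergent Opinion Updates: A Classification of Polyhedral Rules and a Characterisation of Kemeny's Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The agents of an undirected network adopt, one at a time, the outcome of an anonymous voting rule applied to their neighbours. We ask which rules converge on every network and for every order of updates. We answer this for *polyhedral* rules on any finite set of opinions. These are the rules that are determined by finitely many linear comparisons of vote shares and have ties exactly on the boundaries between outcomes. Such a rule converges under some tie-breaking if and only if it maximises a symmetric score layer by layer. We then show that Kemeny's rule is the only convergent polyhedral ranking rule that is neutral and ranks Condorcet winners first. Without polyhedrality, we show that if a neutral, convergent ranking rule follows transitive majorities, then all its unique outcomes are Kemeny rankings. As applications, Minimax Condorcet, Ranked Pairs, Schulze, Split Cycle, Slater, Copeland and Single Transferable Vote can all cycle. Weak Dodgson can cycle even on single-peaked opinions.

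## 1 Introduction

People who discuss a decision revise their views in the light of those around them. A simple model places agents on the vertices of an undirected network and activates them one at a time. The active agent holds an election among their neighbours and adopts the result. To predict or steer the outcome of this process, one first needs to know that it ends. We say that a rule *converges* if the process ends on every network, from every initial state, and for every order of updates.

Bredereck, George, Israel and Kellerhals [3] studied this model for single-peaked rankings. They proved, by two different arguments, that Kemeny's rule and Minimax Condorcet (MMC) converge. They did not settle the case of weak Dodgson, which also preserves single-peakedness. They further noted that several other Condorcet rules agree with Kemeny's rule on their domain. This leaves open what makes a rule converge, and which of these rules still converge on unrestricted rankings.

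After the definitions in Section 2, we address the three questions below and discuss related work with each. All rules in this paper are anonymous. Table 1 lists the consequences for familiar rules.

**Table 1.** Convergence of ranking rules. A cross means that there is a cycle, whatever the tie-breaking, with the stated number $m$ of candidates. A dash means that the rule does not preserve single-peakedness [3].

| Rule | Single-peaked rankings | All rankings |
|---|---|---|
| Kemeny | ✓ [3] | ✓ (Observation 1) |
| Borda | – | ✓ (Observation 1) |
| Minimax Condorcet | ✓ [3] | ✗ ($m=3$) |
| Weak Dodgson | ✗ ($m=4$) | ✗ ($m=4$) |
| Ranked Pairs, Schulze, Split Cycle, Slater | ✓ [3] | ✗ ($m=4$) |
| Copeland | – | ✗ ($m=5$) |
| Single Transferable Vote | – | ✗ ($m=3$) |

**Which polyhedral rules converge? (Section 3)** Symmetric influence has long been known to yield a potential function. This gives convergence under sequential updates [5, 11] and periods of at most two under simultaneous updates [7, 15, 16]. These results are sufficient conditions. Work on rankings has examined particular rules, such as pairwise majority swaps [4] and Borda updates [2] on directed networks. For bounded-confidence dynamics on the line, Hoefer et al. [10] prove convergence for a class of order statistics and construct cycles outside it. The converses closest in spirit to ours show that potentials are necessary in congestion and cost-sharing games [8, 9].

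We give a necessary and sufficient condition for all polyhedral rules on every finite opinion set (Theorem 1). Such a rule converges under some tie-breaking exactly if it narrows down its outcome in layers, maximising a symmetric score in each layer. This is equivalent to a finite test on the boundaries between outcomes. When the test succeeds, a suitable tie-breaking converges in polynomially many updates. Kemeny's rule needs one layer and single-peaked MMC can be written with two. Single-peaked weak Dodgson fails the test.

**Which polyhedral Condorcet rules converge? (Section 4)** Young and Levenglick [20] characterised Kemeny's rule by neutrality, reinforcement, and a Condorcet condition on all adjacent pairs of the output. Among polyhedral rules, we show that convergence can replace reinforcement. Moreover, the Condorcet condition is needed only for the first position (Theorem 2). Thus a requirement on the winner, together with neutrality and convergence, determines the entire ranking at every profile.

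**What can be said without polyhedrality? (Section 5)** Some rules, such as those of Slater and Copeland, have ties on open sets of profiles. Others depend on the number of voters. We give a second argument for arbitrary neutral rules that return the majority relation whenever it is a ranking. For these rules, a single profile whose unique outcome is not a Kemeny ranking already yields a cycle (Theorem 3).

## 2 Preliminaries

Let $X$ be a finite set of at least two opinions. We identify each opinion with its unit vector in $\mathbb R^X$. A *profile* is a nonzero vector $P\in\mathbb N_0^X$ that counts the voters with each opinion, and $|P|$ is the number of voters. A *rule* $\mathcal R$ assigns a nonempty set $\mathcal R(P)\subseteq X$ to every profile.

**Ranking Rules.** For a *ranking rule*, $X$ is the set $\mathcal L$ of all rankings of $m\ge2$ candidates. We write $abc$ for $a\succ b\succ c$. Put $\mu_{ab}(x)=1$ if $x$ ranks $a$ above $b$, and $\mu_{ab}(x)=-1$ if it ranks $b$ above $a$. Extending linearly gives the *margins* $\mu_{ab}(p)$ of any $p\in\mathbb R^{\mathcal L}$. They form an antisymmetric array $\mu(p)$.

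For antisymmetric arrays let $\langle v,w\rangle=\sum_{\{a,b\}}v_{ab}w_{ab}$. Let $u_{ab}$ be the array with entry $1$ at $ab$, entry $-1$ at $ba$, and zeros elsewhere. If $y$ arises from $x$ by swapping adjacent candidates $a\succ_x b$, then $\mu(x-y)=2u_{ab}$.

A ranking rule is

- *neutral* if $\mathcal R(\pi P)=\pi\mathcal R(P)$ for every permutation $\pi$ of the candidates;
- *Condorcet winner consistent* if all rankings in $\mathcal R(P)$ have $a$ first whenever $\mu_{ac}(P)>0$ for all $c\ne a$;
- *majority consistent* if $\mathcal R(P)=\{x\}$ whenever $\mu_{ab}(P)>0$ for all $a\succ_x b$.

**Kemeny's Rule.** Put $\kappa(p,q)=\langle\mu(p),\mu(q)\rangle$. For two rankings, this is $\binom m2$ minus twice their Kendall tau distance. The *Kemeny rankings* of $p$ are the rankings $x$ that maximise $\kappa(x,p)$. Kemeny's rule returns all of them.

**Diffusion Process.** A *network* is a finite simple undirected graph $(V,E)$ whose vertices are voters, each holding an opinion. An active voter whose neighbours form the profile $P$ adopts an opinion in $\mathcal R(P)$. Isolated voters keep their opinion. A *tie-breaking* chooses the new opinion from $P$ and the voter's current opinion. It is *inert* if it keeps the current opinion whenever this lies in $\mathcal R(P)$.

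An *update* is an activation that changes an opinion. The rule *converges* under a tie-breaking if every sequence of updates in every network is finite. As in [3], no fairness is required of the sequence. The following potential argument is standard.

**Observation 1.** *Let $s\colon X\times X\to\mathbb R$ be symmetric. The rule that returns all maximisers $x$ of $\sum_y s(x,y)P(y)$ converges under every inert tie-breaking.*

*Proof.* Every update increases the sum of $s$ over the edges. ∎

This covers Kemeny's rule. By the rearrangement inequality it also covers Borda's rule, with $s(x,y)$ the inner product of the Borda score vectors of $x$ and $y$.

An update is *forced* if $|\mathcal R(P)|=1$. A *forced cycle* is a nonempty sequence of forced updates in some network that restores the initial opinions. A rule with a forced cycle converges under no tie-breaking. Our cycles use *anchors*, which are pendant voters that are never activated. They also use parallel edges, which can be removed.

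**Lemma 1.** *A forced cycle in a loopless multigraph, with neighbours counted by multiplicity, yields a forced cycle in a simple graph.*

*Proof.* Let $M$ bound the multiplicities and take the vertex set $V\times\mathbb Z_M$. For each adjacent pair $u,v$ of multiplicity $w$, taken in a fixed order, join $(u,i)$ to $(v,i+j)$ for all $i$ and all $0\le j<w$. Every copy of a voter then sees the same profile as the original. Copies of one voter are non-adjacent, so each update can be replaced by $M$ consecutive updates. ∎

**Polyhedral Rules.** Let $\Delta=\{p\in\mathbb R_{>0}^X:\sum_xp(x)=1\}$. Let $\mathcal H$ be a finite set of hyperplanes in the affine hull of $\Delta$. Each is the zero set of a linear function on $\mathbb R^X$, which is unique up to a factor. Points of $\Delta$ on none of these hyperplanes are *generic*, and the connected components of the set of generic points are *cells*. A *cell map* $F$ assigns an opinion to each cell, and hence to each generic point.

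**Definition 1.** A rule $\mathcal R$ is *polyhedral* with cell map $F$ if, for every profile $P$,
$$\mathcal R(P)=\{F(D): D\text{ is a cell whose closure contains }P/|P|\}.$$
It is *asymptotically polyhedral* with cell map $F$ if, for every generic rational $p$, we have $\mathcal R(np)=\{F(p)\}$ for all sufficiently large $n$ with $np$ integral.

The first property implies the second, and both survive enlarging $\mathcal H$. Apart from the treatment of ties, these are the generalised scoring rules of Xia and Conitzer [19], also called hyperplane rules [14].

Kemeny's rule is polyhedral. Its outcome is unique outside the hyperplanes $\kappa(x-y,\cdot)=0$, and being a Kemeny ranking is a closed condition. Moreover, any Kemeny ranking $x$ of $p$ is the unique one near $(1-\varepsilon)p+\varepsilon x$, for every $0<\varepsilon<1$.

Proofs of results marked with ★ are in the appendix.

## 3 Convergence of Polyhedral Rules

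We describe the convergent rules in two ways. The first is local and compares the boundaries between outcomes.

**Definition 2.** A *wall* of $F$ is a triple $\tau=(x,y,\ell)$ of distinct opinions $x,y$ and a linear function $\ell$ that has a *witness* $z\in\Delta$. This means that $\{\ell=0\}$ is the only hyperplane of $\mathcal H$ through $z$, and that near $z$ we have $F=x$ where $\ell>0$ and $F=y$ where $\ell<0$. We write $\ell_\tau=\ell$ and $\delta_\tau=x-y$.

Scaling $\ell$ by a positive factor, or reversing the triple to $(y,x,-\ell)$, gives the same wall. So there are finitely many walls.

**Definition 3.** The *influence graph* has the walls as vertices and an arc $\sigma\to\tau$ whenever $\ell_\tau(\delta_\sigma)\ne0$. The map $F$ is *reciprocal* if the walls can be scaled so that
$$\ell_\tau(\delta_\sigma)=\ell_\sigma(\delta_\tau)\tag{1}$$
for all $\sigma,\tau$ in the same strongly connected component.

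The number $\ell_\tau(\delta_\sigma)$ measures how much a neighbour who crosses $\sigma$ pushes a voter across $\tau$. Reversing one of the two walls changes the sign of both sides of (1).

The second description is global. For a partition $\Pi$ of $X$, let $[x]_\Pi$ be the class of $x$, and let $p^\Pi$ be the vector of the total shares of the classes.

**Definition 4.** The map $F$ is *layered symmetric* if there are

- partitions $\Pi_0=\{X\},\Pi_1,\dots,\Pi_k$, each refining the previous one, where $\Pi_k$ consists of singletons,
- symmetric functions $s_i\colon\Pi_i\times\Pi_i\to\mathbb R$, and
- *biases* $b_i(Y,q)$, where $Y\in\Pi_i$ and $q$ is a vector of shares on $\Pi_{i-1}$,

with the following property. For all $p\in\Delta$ outside finitely many hyperplanes and all $1\le i\le k$, the class $[F(p)]_{\Pi_i}$ is the unique $Y\in\Pi_i$ that maximises
$$\sum_{x\in X}s_i(Y,[x]_{\Pi_i})\,p(x)+b_i(Y,p^{\Pi_{i-1}}).\tag{2}$$
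The biases must be piecewise linear, in the sense that each value $b_i(Y,q)$ equals $\beta(q)$ for some $\beta$ in a fixed finite set of linear functions.

Kemeny's rule has one layer, with $s_1=\kappa$. For MMC on single-peaked rankings, let $\Pi_1$ group the rankings by their peak, and let $s_1$ be minus the distance along the axis. This layer selects the median peak. The MMC scores depend only on the peaks [3], so a second layer with $s_2=0$ can select the ranking through its bias.

**Theorem 1.** *Let $\mathcal R$ be a polyhedral rule on a finite set of opinions, with cell map $F$. The following are equivalent.*

*(a) $\mathcal R$ converges under some tie-breaking.*

*(b) $\mathcal R$ has no forced cycle.*

*(c) $F$ is reciprocal.*

*(d) $F$ is layered symmetric.*

*(e) Under some inert tie-breaking, the length of every update sequence is bounded by a polynomial in $|E|$ that depends only on $\mathcal R$.*

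*The implications (a) ⇒ (b) ⇒ (c) ⇒ (d) also hold for asymptotically polyhedral rules.*

Clearly (e) ⇒ (a) ⇒ (b). The other implications are Lemmas 3, 5 and 6.

### 3.1 Reciprocity Is Necessary

A voter whose neighbourhood stays close to a wall behaves like a binary threshold unit. To make this precise, take walls $\tau_i=(x_i,y_i,\ell_i)$ for $i=1,\dots,k$, possibly with repetitions, and put $\delta_i=x_i-y_i$. Take rational weights $w_{ij}=w_{ji}\ge0$ with $w_{ii}=0$, and real thresholds $\theta_i$. The resulting *threshold system* has states $\xi\in\{0,1\}^k$. Activating $i$ sets $\xi_i=1$ if
$$h_i(\xi)=\sum_jw_{ij}\ell_i(\delta_j)\xi_j-\theta_i$$
is positive, and $\xi_i=0$ if it is negative. We require that $h_i(\xi)$ is never zero.

**Lemma 2.** *Let $\mathcal R$ be asymptotically polyhedral. If a threshold system built from its walls has a cycle of state changes, then $\mathcal R$ has a forced cycle.*

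*Proof.* Let $z_i$ be a witness of $\tau_i$. Choose an open ball $B_i\subseteq\Delta$ around $z_i$ that meets no hyperplane of $\mathcal H$ other than $\{\ell_i=0\}$. For small rational $\varepsilon>0$, choose $p_i\in\Delta$ with $\ell_i(p_i)=-\varepsilon\theta_i$ and $\|p_i-z_i\|=O(\varepsilon)$. Put
$$p_i(\xi)=p_i+\varepsilon\sum_jw_{ij}\xi_j\delta_j,\qquad a_i=p_i-\varepsilon\sum_jw_{ij}y_j.$$
If $\varepsilon$ is small enough, then all $p_i(\xi)$ lie in $B_i$ and all entries of $a_i$ are positive. Also, $\ell_i(p_i(\xi))$ has the sign of $h_i(\xi)$. These three conditions are open, so we may perturb $p_i$ to a rational point.

Choose a large $n$ that makes all $n\varepsilon w_{ij}$ and $na_i$ integral. Join voters $i$ and $j$ by $n\varepsilon w_{ij}$ edges, and give voter $i$ anchors that form the profile $na_i$. Let voter $j$ hold $x_j$ if $\xi_j=1$ and $y_j$ otherwise. Then voter $i$ sees the profile $np_i(\xi)$. For large $n$, its unique outcome is $x_i$ if $h_i(\xi)>0$ and $y_i$ if $h_i(\xi)<0$. Now apply Lemma 1. ∎

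**Lemma 3.** *If an asymptotically polyhedral rule has no forced cycle, then its cell map is reciprocal.*

*Proof.* Suppose first that $\ell_\tau(\delta_\sigma)$ and $\ell_\sigma(\delta_\tau)$ have strictly opposite signs. Take two units with these walls and weight $1$. With thresholds halfway between the possible inputs, one unit copies the other, and the other negates the first. Alternating activations give a cycle, so by Lemma 2 this case does not occur.

Next consider a closed walk $\tau_1\to\dots\to\tau_k\to\tau_1$ in the influence graph, with indices modulo $k$. Put $f_i=\ell_i(\delta_{i-1})\neq0$ and $r_i=\ell_{i-1}(\delta_i)$. We claim that
$$\prod_i|f_i|\le\prod_i|r_i|.\tag{3}$$

Suppose not. By traversing the walk four times, we may assume that $k\ge3$ and $\prod_i f_i>0$. Reversing the $i$-th occurrence of a wall changes the signs of $f_i$ and $f_{i+1}$. So we may also assume that all $f_i$ are positive.

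Choose $\gamma_i>|r_i|$ with $\prod_i\gamma_i=\prod_if_i$. The recursion $w_1=1$, $w_{i+1}=w_if_i/\gamma_{i+1}$ is then consistent modulo $k$. It gives positive weights with
$$w_if_i>w_{i+1}|r_{i+1}|\quad\text{for all }i.$$
Perturb the weights to rationals, keeping these inequalities. Form a ring in which units $i-1$ and $i$ are joined with weight $w_i$, and set $\theta_i=(w_if_i+w_{i+1}r_{i+1})/2$. Then
$$h_i(\xi)=w_if_i\left(\xi_{i-1}-\tfrac12\right)+w_{i+1}r_{i+1}\left(\xi_{i+1}-\tfrac12\right),$$
so every unit copies its predecessor. If only unit $i$ has state $1$, then activating $i+1$ and then $i$ moves this $1$ one step forward. Repeating this gives a cycle, contradicting Lemma 2. This proves (3).

By (3), all $r_i$ are nonzero. So the reversed walk also exists, and (3) holds with equality. Hence, inside a strongly connected component, every arc $\sigma\to\tau$ has a positive ratio $\ell_\sigma(\delta_\tau)/\ell_\tau(\delta_\sigma)$, and these ratios multiply to $1$ along closed walks.

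We finish as in Kolmogorov's criterion for reversibility [12]. Fix a root in the component, and let $c_\tau$ be the product of the ratios along any walk from the root to $\tau$. Then $c_\tau\ell_\tau(\delta_\sigma)=c_\sigma\ell_\sigma(\delta_\tau)$ on every arc of the component. For non-adjacent walls both sides are zero. ∎

### 3.2 From Reciprocity to Layers

The next lemma assembles information about walls into a score. It is a version of the classical lifting argument for cell complexes [1], and is related to the monotonicity characterisations in mechanism design [17, 18].

**Lemma 4.** *Let $A$ be an affine subspace of the affine hull of $\Delta$, with direction space $K$. Assume that no hyperplane of $\mathcal H$ contains $A$, and that no two meet $A$ in the same nonempty set. Let $U\subseteq A\cap\Delta$ be nonempty, convex and open in $A$. Let $\Pi$ be a partition of $X$, with a linear function $g_Y$ for each class $Y$. Suppose that every wall $(x,y,\ell)$ with a witness in $U$ and $[x]\ne[y]$ is scaled so that*
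$$g_{[x]}-g_{[y]}=\ell\quad\text{on }K.$$
*Then there are numbers $b_Y$ such that, for generic $p\in U$, the class $[F(p)]$ uniquely maximises $g_Y(p)+b_Y$ among the classes that $F$ attains on $U$. Moreover, each of the walls above satisfies $b_{[x]}-b_{[y]}=\ell-g_{[x]}+g_{[y]}$ on $A$.*

*Proof.* The hyperplanes cut $U$ into convex regions. For a region $D$, write $g_D=g_{[F(D)]}$. Let $D$ and $D'$ share a facet. If $[F(D)]=[F(D')]$, put $h_{D,D'}=0$. Otherwise the facet contains a witness of a wall $(F(D'),F(D),\ell)$, and we put $h_{D,D'}=\ell$. In both cases $h_{D,D'}=-h_{D',D}$ vanishes on the facet and agrees with $g_{D'}-g_D$ on $K$.

Consider the sum of these functions around a face of codimension two in $U$. It vanishes on $K$ and on the face, and hence on $A$. Since $U$ is convex, every loop in $U$ can be contracted in general position, avoiding all faces of codimension three. So the sum vanishes on $A$ along every closed walk of adjacent regions. Hence there are functions $\varphi_D=g_D+b_D$ on $A$, with constants $b_D$, such that $\varphi_{D'}-\varphi_D=h_{D,D'}$ for all adjacent regions.

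Let $p\in D$ and let $D'$ be any region. Choose a segment from a point of $D'$ to $p$ that crosses the hyperplanes one at a time. Then $\varphi_D(p)-\varphi_{D'}(p)$ is the sum of the values $h(p)$ over the crossings. A crossing contributes zero if the class stays the same. Otherwise it contributes a positive amount, because $p$ lies on the side just entered.

Thus $\varphi_D(p)\ge\varphi_{D'}(p)$, strictly if the two regions have different classes. If they have the same class, we get $b_D\ge b_{D'}$, and by symmetry $b_D=b_{D'}$. So $b_D$ depends only on the class, and both claims follow. ∎

**Lemma 5.** *Every reciprocal cell map is layered symmetric.*

*Proof.* Scale the walls as in (1). For a partition $\Pi$, let $K_\Pi$ be the span of the differences $x-y$ of opinions in a common class. This is the kernel of $p\mapsto p^\Pi$. Call $\Pi$ *autonomous* if $\delta_\tau\in K_\Pi$ for every wall $\tau$ whose function $\ell_\tau$ does not vanish on $K_\Pi$. The partition $\{X\}$ is autonomous. Given an autonomous $\Pi$ with $K=K_\Pi\ne\{0\}$, we construct a strictly finer autonomous partition $\Pi'$ and the data of its layer. The lemma then follows by iteration.

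*The partition.* Let $W$ be the set of walls whose function does not vanish on $K$. The vectors $\delta_\tau$ with $\tau\in W$ lie in $K$. If they do not span $K$, put $S=\emptyset$. Otherwise, consider the subgraph of the influence graph induced by $W$. Let $S$ be one of its strongly connected components that no arc from $W\setminus S$ enters.

Let $\Pi'$ be the finest partition in which the two opinions of each wall in $W\setminus S$ share a class. Then $K'=K_{\Pi'}$ is spanned by the $\delta_\tau$ with $\tau\in W\setminus S$. For $\tau\in S$, the function $\ell_\tau$ vanishes on $K'$ but not on $K$. So $K'\subsetneq K$ in both cases. A wall whose function does not vanish on $K'$ lies in $W\setminus S$. Hence $\Pi'$ is autonomous.

*The score.* If $S=\emptyset$, put $s=0$. Otherwise, any $v,v'\in K$ can be written modulo $K'$ as $v=\sum_{\tau\in S}\lambda_\tau\delta_\tau$ and $v'=\sum_{\sigma\in S}\lambda'_\sigma\delta_\sigma$. By (1),
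$$s(v,v'):=\sum_\tau\lambda_\tau\ell_\tau(v')=\sum_{\tau,\sigma}\lambda_\tau\lambda'_\sigma\ell_\tau(\delta_\sigma)=\sum_\sigma\lambda'_\sigma\ell_\sigma(v).$$
So $s$ is a well-defined symmetric bilinear form on $K$ that vanishes when one argument lies in $K'$. Extend it to $\mathbb R^X$ by applying a fixed linear projection onto $K$ to both arguments. Then $s(x,y)$ depends only on the $\Pi'$-classes of $x$ and $y$, and
$$s(\delta_\tau,\cdot)=\ell_\tau\quad\text{on }K,\text{ for all }\tau\in S.\tag{4}$$

*The bias.* For generic $p$ let $A=p+K$. This space is determined by $p^\Pi$. Two distinct hyperplanes $\{\ell=0\}$ and $\{\ell'=0\}$ can meet $A$ in the same nonempty set only if $\ell=c\ell'\ne0$ as functions on $K$ and $(\ell-c\ell')(p)=0$. Excluding finitely many hyperplanes of points $p$ rules this out.

Put $U=A\cap\Delta$ and $g_{[x]}=s(x,\cdot)$. Every wall with a witness in $U$ lies in $W$. If it changes the $\Pi'$-class, it lies in $S$. By (4), Lemma 4 applies to $\Pi'$ and gives biases for the classes attained on $U$.

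Normalise one of these biases to zero. The attained classes are connected through walls with witnesses in $U$. So each other bias is a sum of at most $|X|$ terms $\pm(\ell_\tau(p)-s(\delta_\tau,p))$ with $\tau\in S$. By (4), these terms are linear functions of $p^\Pi$. There are finitely many such sums, and they are bounded on $\Delta$. We can therefore give all unattained classes one sufficiently negative constant as their bias. ∎

### 3.3 Convergence of Layered Rules

**Lemma 6.** *A polyhedral rule with a layered symmetric cell map satisfies (e).*

*Proof.* Fix a generic point $q$ outside the exceptional hyperplanes of Definition 4. An active voter who sees $P$ keeps their opinion if it lies in $\mathcal R(P)$. Otherwise they adopt the value of $F$ at $(1-\varepsilon)P/|P|+\varepsilon q$ for all sufficiently small $\varepsilon>0$. The segment from $P/|P|$ to $q$ meets each hyperplane at most once. So this value is well defined, and it lies in $\mathcal R(P)$. On a fixed network, one $\varepsilon$ works for all profiles that can occur. Put $\eta=\varepsilon/(1-\varepsilon)$.

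Consider a stretch of updates in which no voter changes their $\Pi_{i-1}$-class. Write $s_i(Y,p)$ for the sum in (2). Let voter $v$ have opinion $x_v$, degree $d_v>0$ and neighbourhood profile $P_v$. At the perturbed point, the objective (2) multiplied by $d_v/(1-\varepsilon)$ equals $s_i(Y,P_v)+c_v(Y)$, where
$$c_v(Y)=\eta d_vs_i(Y,q)+\beta(P_v^{\Pi_{i-1}})+\eta d_v\beta(q^{\Pi_{i-1}}).$$
Here $\beta$ is the linear function that gives the bias of $Y$. Since $P_v^{\Pi_{i-1}}$ is constant during the stretch, we can keep $\beta$ fixed, and $c_v(Y)$ is constant too. Hence
$$\Phi=\sum_{\{u,v\}\in E}s_i([x_u]_{\Pi_i},[x_v]_{\Pi_i})+\sum_{v:\,d_v>0}c_v([x_v]_{\Pi_i})$$
increases strictly when a $\Pi_i$-class changes, and is unchanged otherwise.

Now $\Phi$ is a sum of $7|E|$ numbers from a list whose length depends only on $F$. So it takes at most $N$ values, where $N$ is polynomial in $|E|$. Each stretch therefore contains at most $N$ changes of $\Pi_i$-classes. By induction on $i$, there are fewer than $(N+1)^k$ updates in total. ∎

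This completes the proof of Theorem 1.

### 3.4 Two Rules That Fail the Test

Weak Dodgson orders the candidates by the number of adjacent swaps needed to make them a weak Condorcet winner, fewest first. Single Transferable Vote (STV) repeatedly eliminates a candidate with the fewest first places, and ranks the candidates in reverse order of elimination.

**Proposition 1 (★).** *Weak Dodgson has a forced cycle with four candidates in which all opinions are single-peaked on a common axis. STV has a forced cycle with three candidates.*

Thus a rule may preserve single-peakedness, be Condorcet winner consistent, and still cycle on the single-peaked domain.

## 4 Condorcet Winner Consistent Rules

Condorcet winner consistency says nothing about the lower positions of a ranking, or about profiles without a Condorcet winner. It does, however, force certain walls to exist. Under neutrality, reciprocity with these walls determines all the others.

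**Theorem 2.** *For every $m\ge2$, Kemeny's rule is the only neutral, Condorcet winner consistent, polyhedral ranking rule that converges under some tie-breaking.*

*More generally, let $\mathcal R$ be a neutral, Condorcet winner consistent, asymptotically polyhedral ranking rule without a forced cycle. Then its cell map agrees with Kemeny's rule outside finitely many hyperplanes.*

*Proof.* Kemeny's rule has the listed properties, and a polyhedral rule is determined by its cell map outside any finite set of hyperplanes. So it suffices to prove the second statement.

Enlarge $\mathcal H$ so that it contains all hyperplanes $\mu_{ab}=0$ and is invariant under permutations of the candidates. At generic points, $F$ commutes with these permutations and ranks Condorcet winners first. By Lemma 3, the walls can be scaled to satisfy (1). Replacing each $\ell_\tau$ by $\sum_\pi\ell_{\pi\tau}\circ\pi$ preserves (1) and makes the scaling invariant under permutations.

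The set $Z=\{p\in\Delta:\mu(p)=0\}$ contains the uniform distribution, and so it spans the kernel of $\mu$. Choose $z\in Z$ and an open ball $U\subseteq\Delta$ around $z$ such that every hyperplane of $\mathcal H$ meeting $U$ contains $Z$. Each such hyperplane has the form $\langle w,\mu(\cdot)\rangle=0$ with $w\neq0$. Since adjacent swaps change a single margin, $\mu(U)$ is a neighbourhood of zero among antisymmetric arrays.

**Step 1: Majority walls.** Let $T_{ab}$ be the set of walls $(x,y,\ell)$ such that $\ell$ is a positive multiple of $\mu_{ab}$, $a\succ_xb$ and $b\succ_ya$. Call the members of these sets *majority walls*.

Choose a point of $U$, lying on only one hyperplane, at which $a$ and $b$ are tied and both beat all other candidates. It witnesses a wall in $T_{ab}$ in which $x$ has $a$ first and $y$ has $b$ first. We call this a *top wall*.

All $\tau\in T_{ab}$ satisfy $\mu_{ab}(\delta_\tau)=2$. So $T_{ab}$ lies in one strongly connected component, and by (1) its walls use the same multiple of $\mu_{ab}$. By invariance, this multiple is the same for all pairs. After a common rescaling of all walls, $\ell_\tau=\mu_{ab}$ for all $\tau\in T_{ab}$.

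*Claim.* If some majority wall has an arc to a wall $\sigma$, then
$$\ell_\sigma(\delta_\tau)=\mu_{ab}(\delta_\sigma)\quad\text{for all }a\ne b\text{ and all }\tau\in T_{ab}.\tag{5}$$

Any two unordered pairs of candidates are exchanged by some permutation. So if there is a walk from $T_{ab}$ to $T_{cd}$, there is also a walk back. By assumption, $\sigma$ has an incoming arc from a majority wall. It also has an outgoing arc to a majority wall, since its two rankings differ on some pair. Any such incoming arc and any such outgoing arc therefore lie on a common closed walk. If either side of (5) is nonzero, it follows that $\sigma$ and $\tau$ lie in the same component, and (1) applies. This proves the claim.

**Step 2: The change at a majority wall.** Every $\sigma\in T_{cd}$ has an arc to itself. So (5) gives $\mu_{cd}(\delta_\tau)=\mu_{ab}(\delta_\sigma)$ for all $\tau\in T_{ab}$. Hence $v_{ab}:=\mu(\delta_\tau)$ is the same array for all $\tau\in T_{ab}$.

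By neutrality, $v_{ab}$ is invariant under permutations that fix $a$ and $b$. It changes sign when $a$ and $b$ are exchanged. Therefore
$$v_{ab}=2u_{ab}+\alpha\sum_{c\notin\{a,b\}}(u_{ac}+u_{cb}),$$
where $\alpha$ does not depend on the pair. In a top wall, $x$ has $a$ first, so $\alpha\in\{0,2\}$. For $m=2$ we put $\alpha=0$.

Define a linear map $N$ on antisymmetric arrays by $Nu_{ab}=v_{ab}$. If $\alpha=0$, then $N=2I$. If $\alpha=2$, then $N=2(B-I)$, where
$$(Bw)_{ab}=\sum_cw_{ac}-\sum_cw_{bc}.$$
The map $B$ is self-adjoint and satisfies $B^2=mB$. So in both cases $N$ is self-adjoint and invertible. Its inverse is
$$M=\tfrac12I\quad\text{if }\alpha=0,\qquad M=\tfrac12\Bigl(\frac{B}{m-1}-I\Bigr)\quad\text{if }\alpha=2.$$

**Step 3: The rule near zero margins.** Let $\sigma$ have a witness in $U$, so that $\ell_\sigma=\langle w,\mu(\cdot)\rangle$ with $w\ne0$. For $\tau\in T_{ab}$ we have $\ell_\sigma(\delta_\tau)=(Nw)_{ab}$. This is nonzero for some pair, so (5) applies and gives $Nw=\mu(\delta_\sigma)$. Hence
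$$\ell_\sigma(p)=\langle\mu(\delta_\sigma),M\mu(p)\rangle.$$

Let $X_U$ be the set of values of $F$ on $U$. Apply Lemma 4 with the partition into singletons. For generic $p\in U$, it shows that $F(p)$ uniquely maximises $\langle\mu(x),M\mu(p)\rangle+b_x$ over $x\in X_U$. Every region of $U$ has $z$ in its closure, and $\mu(z)=0$. So all $b_x$ are equal.

We deduce the following.

(†) *If $w$ is an antisymmetric array with $w_{ac}=0$ for all $c$, then some maximiser of $\langle\mu(x),Mw\rangle$ over $X_U$ has $a$ first.*

Indeed, choose $p\in U$ with $\mu(p)=\varepsilon w$ for some $\varepsilon>0$. This point is a limit of generic points with Condorcet winner $a$. Along a subsequence $F$ is constant, and its value is the required maximiser.

**Step 4: $\alpha=0$.** Suppose that $\alpha=2$, and let $a,b,c$ be distinct candidates. Let $\operatorname{pos}_x$ denote the position in $x$, counted from the top. Then
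$$2\langle\mu(x),Mu_{bc}\rangle=\frac{2(\operatorname{pos}_x(c)-\operatorname{pos}_x(b))}{m-1}-\mu_{bc}(x).$$
This equals $1$ if $x$ has $b$ first and $c$ last, and is smaller otherwise. By the formula for $v_{bc}$, the first ranking of a top wall in $T_{bc}$ has $b$ first and $c$ last. This ranking lies in $X_U$. So for $w=u_{bc}$ all maximisers have $b$ first, contradicting (†). Thus $\alpha=0$ and $M=I/2$.

**Step 5: All rankings occur on $U$.** Let $x\in X_U$ and let $a$ be a candidate. Obtain $w$ from $\mu(x)$ by setting all entries that involve $a$ to zero. The maximisers in (†) are then the rankings in $X_U$ that agree with $x$ on the other candidates. Hence moving $a$ to the front of $x$ gives a ranking in $X_U$. Such moves lead from any ranking to any other, so $X_U=\mathcal L$. By Step 3, $F$ agrees with Kemeny's rule at the generic points of $U$.

**Step 6: The rule everywhere.** Let $y$ arise from $x$ by swapping adjacent candidates $a\succ_xb$. At a point of $U$ with margins $\varepsilon\mu(x+y)$, the Kemeny rankings are exactly $x$ and $y$. So a nearby point witnesses the wall $(x,y,\mu_{ab})\in T_{ab}$.

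These differences $x-y$ span the direction space $K$ of $\Delta$, and no wall function vanishes on $K$. So (5) applies to every wall $\sigma$. It gives
$$\ell_\sigma(x-y)=\mu_{ab}(\delta_\sigma)=\tfrac12\kappa(\delta_\sigma,x-y),$$
and hence $\ell_\sigma=\frac12\kappa(\delta_\sigma,\cdot)$ on $K$. Now apply Lemma 4 on all of $\Delta$. For generic $p$, the ranking $F(p)$ uniquely maximises $\frac12\kappa(x,p)+b_x$ over $\mathcal L$. Every ranking is attained arbitrarily close to $z$, where $\kappa(\cdot,z)=0$. So all $b_x$ are equal. ∎

For $m\ge3$, neither neutrality nor Condorcet winner consistency can be dropped. Borda's rule has all the other properties but is not Condorcet winner consistent. Giving the pairs of candidates suitable unequal positive weights in $\kappa$ yields a rule that lacks only neutrality.

**Corollary 1.** *MMC has a forced cycle on unrestricted rankings of three candidates.*

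*Proof.* MMC orders the candidates $c$ by $\max_{c'\ne c}\mu_{c'c}$, smallest first. It is neutral, Condorcet winner consistent and asymptotically polyhedral. On the open set where $0<\mu_{bc}<\mu_{ac}<\mu_{ab}$, it returns $acb$, whereas the Kemeny ranking is $abc$. ∎

## 5 Majority Consistent Rules

We now drop polyhedrality and assume majority consistency. The idea is that an update away from a Kemeny ranking increases the total disagreement along the edges. We use this increase to pay for ordinary majority updates that return the network to its initial state.

**Theorem 3.** *Let $\mathcal R$ be a neutral, majority consistent ranking rule. If $\mathcal R(P)=\{y\}$ for some profile $P$ and $y$ is not a Kemeny ranking of $P$, then $\mathcal R$ has a forced cycle.*

*Proof.* Fix an orientation of each pair of candidates, and let $e$ range over these oriented pairs. Let $\Lambda$ be the set of margin arrays of multisets of rankings, including the empty multiset. It is closed under addition. It is closed under negation, by reversing all rankings. So it contains every $2u_e$, as in McGarvey's construction [13]. By attaching anchors, we can add any element of $\Lambda$ to the margins that a voter sees.

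**Step 1: A periodic sequence of deviations.** Let $x$ be a Kemeny ranking of $P$, and let $\sigma$ be the permutation of the candidates with $\sigma x=y$. Let $T\ge3$ be a multiple of its order. For every permutation $\pi$ and every $t\in\mathbb Z_T$, put
$$x^\pi_t=\pi\sigma^tx,\qquad P^\pi_t=\pi\sigma^{t-1}P.$$
Then $x_t^\pi\ne x_{t-1}^\pi$, and $\mathcal R(P^\pi_t)=\{x^\pi_t\}$ by neutrality. For fixed $t$, the product $\pi\sigma^{t-1}$ ranges over all permutations. So for every pair $e$,
$$L_e:=\sum_{\pi,t}\mu_e(P^\pi_t)\,\mu_e(x^\pi_{t-1}-x^\pi_t)=2T(m-2)!\,\kappa(x-y,P)\ge1.\tag{6}$$

**Step 2: The network.** Put $n=m!\,|P|$ and $k=2T(n+2)$. For each $\pi$, create $2k$ *deviators* and $|P|$ *drivers*. Join each of these deviators to each of these drivers by one edge. The deviators get no other neighbours. There are $n$ drivers in total.

Assign rankings $r^i_t$, for $t\in\mathbb Z_T$, to each driver $i$ so that for every $t$ the rankings of the drivers of $\pi$ form $P^\pi_t$. For a driver $i$ of $\pi$, write $x^i_t=x^\pi_t$.

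For each pair $e$, fix rankings $\mathrm{on}_e$ and $\mathrm{off}_e$ with $\mu(\mathrm{on}_e-\mathrm{off}_e)=2u_e$. Create *ring voters* $(e,t)$ for $t\in\mathbb Z_T$, which will hold only these two rankings. Join $(e,t-1)$ to $(e,t)$ by $w_{e,t}$ edges, a number to be chosen below. Join driver $i$ to $(e,t)$ by
$$a_{i,e,t}=\mu_e(r^i_t)-k\mu_e(x^i_{t-1})+k+1\ge0$$
edges.

After round $t$, the deviators of $\pi$ will hold $x^\pi_t$ and driver $i$ will hold $r^i_t$. In the ring of $e$, only $(e,t)$ will be on. We start in this state for $t=0$. Round $t$ has four stages:

1. Every $(e,t)$ switches on.
2. Every $(e,t-1)$ switches off.
3. Every driver $i$ adopts $r^i_t$.
4. Every deviator of $\pi$ adopts $x^\pi_t$.

After $T$ rounds the initial state recurs. It remains to choose the $w_{e,t}$ and the anchors so that each prescribed opinion is the unique outcome of $\mathcal R$. For stage 4, this holds by Step 1.

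**Step 3: The drivers.** In stage 3 of round $t$, the neighbours of driver $i$ have the margins
$$2k\mu(x^i_{t-1})+\sum_e2a_{i,e,t}u_e+\sum_{e,t'}a_{i,e,t'}\mu(\mathrm{off}_e)=2\mu(r^i_t)+c_i,$$
where $c_i\in\Lambda$ does not depend on $t$. Attach anchors with margins $-c_i$. By majority consistency, $r^i_t$ is then the unique outcome.

**Step 4: The rings.** Define the integers
$$g_{e,t}=\tfrac12\sum_ia_{i,e,t}\,\mu_e(r^i_{t-1}-r^i_t).$$
When we sum over $t$, the term $k+1$ in $a_{i,e,t}$ contributes zero. Summation by parts gives
$$\sum_{i,t}\mu_e(x^i_{t-1})\,\mu_e(r^i_t-r^i_{t-1})=\sum_{i,t}\mu_e(r^i_t)\,\mu_e(x^i_{t-1}-x^i_t)=L_e.$$
Together with (6), this yields
$$2\sum_tg_{e,t}=\sum_{i,t}\mu_e(r^i_t)\,\mu_e(r^i_{t-1}-r^i_t)+kL_e\ge-2nT+k=4T.$$
So there are positive integers $w_{e,t}$ with
$$w_{e,t}-w_{e,t+1}+g_{e,t}\ge2\quad\text{for all }t\in\mathbb Z_T.\tag{7}$$
Indeed, take $w_{e,1}$ large and impose equality for $t=1,\dots,T-1$. The last inequality then follows from $\sum_tg_{e,t}\ge2T$.

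Let $h^+$ be the margins that $(e,t)$ sees when it is to switch on in round $t$. Let $h^-$ be those it sees when it is to switch off in round $t+1$. At the first moment, its predecessor is on, its successor is off, and the drivers hold $r^i_{t-1}$. At the second, its predecessor is off, its successor is on, and the drivers hold $r^i_t$. By (7),
$$h^+_e-h^-_e=2(w_{e,t}-w_{e,t+1}+g_{e,t})\ge4.$$
Attach to $(e,t)$ anchors with margins
$$-h^--2u_e+2Q\sum_{e'\ne e}\mu_{e'}(\mathrm{off}_e)\,u_{e'}\in\Lambda,$$
where $Q$ is a large integer. The margin of $e$ is now at least $2$ at the first moment and equals $-2$ at the second. At both moments, every other margin has the sign that it has in both $\mathrm{on}_e$ and $\mathrm{off}_e$. Majority consistency therefore forces both switches.

Omit the activations that change no opinion, and apply Lemma 1. ∎

These cycles do not depend on withholding updates from the anchors. Join each anchor by two edges to a new voter with the same opinion. By majority consistency neither of them ever changes, so every voter can be activated in every period.

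As in [3], we turn Schulze's rule and Split Cycle into ranking rules by repeatedly selecting and deleting a winner.

**Corollary 2 (★).** *Ranked Pairs, Schulze's rule, Split Cycle and Slater's rule have forced cycles with four candidates. Copeland's rule has a forced cycle with five candidates.*

## 6 Conclusion

For polyhedral rules, the usual potential argument, applied layer by layer, accounts for all cases of convergence on arbitrary undirected networks. Among the neutral, Condorcet winner consistent ranking rules in this class, only Kemeny's rule converges. The convergence of MMC, Ranked Pairs, Schulze, Split Cycle and Slater in [3] depends on the restriction of the domain, and for weak Dodgson single-peakedness is not enough.

Several questions remain. Theorem 1 decides whether some tie-breaking converges, but it does not classify the tie-breakings that do. We do not know whether a version of Theorem 2 holds with no regularity assumption at all. Finally, our cycles use carefully chosen update orders. It would be interesting to know which rules converge almost surely under random orders, and how fast.

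## Appendix

### A Proof of Proposition 1

**Weak Dodgson.** We first compute the scores of a single-peaked profile with $n$ voters; compare [6] for Dodgson scores on this domain. Fix a candidate $c$, and let $V_{c'}$ be the set of voters who prefer $c'$ to $c$. We claim that the weak Dodgson score of $c$ is
$$\sum_{c'\ne c}\max\{0,\ |V_{c'}|-\lfloor n/2\rfloor\}.\tag{8}$$
This is a lower bound, since each swap affects only one pair.

No voter prefers candidates on both sides of $c$ to $c$. So all candidates that beat $c$ lie on one side, say the right. The sets $V_{c'}$ for $c'$ to the right of $c$ form a chain. Choose a set $S$ of $\lfloor n/2\rfloor$ voters that is comparable under inclusion with every set in this chain. Move $c$ to the top for every voter who lies in one of these sets but not in $S$. This makes $c$ a weak Condorcet winner. The number of swaps is the sum of $|V_{c'}\setminus S|$ over the candidates $c'$ to the right of $c$, which equals (8).

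At the profile $np$, the score of $c$ multiplied by $2/n$ therefore tends to
$$t(c)=\sum_{c'\ne c}\max\{0,\mu_{c'c}(p)\}.$$

Now let $X$ be the set of rankings that are single-peaked on the axis $a\rhd b\rhd c\rhd d$. The path
$$abcd,\ bacd,\ bcad,\ bcda,\ cbda,\ cdba,\ dcba$$
lies in $X$ and swaps each pair once. So the six margins vary independently on $\Delta$. Where no margin is zero, the values of $t$ at two candidates are sums over disjoint sets of pairs, not both empty. These values are thus distinct outside finitely many hyperplanes. There the outcome is unique for large $n$, and it lies in $X$ because weak Dodgson preserves single-peakedness [3]. Hence weak Dodgson, restricted to outcomes in $X$, is asymptotically polyhedral. Its cell map orders the candidates by increasing $t$.

Consider the following three profiles, with $t$ evaluated on vote counts.

| Wall | Profile | $t(a),t(b),t(c),t(d)$ | $x$ | $y$ | $\ell$ |
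|---|---|---|---|---|---|
| $\tau_1$ | $bacd+bcad$ | $2,0,2,6$ | $bacd$ | $bcad$ | $\mu_{ab}+\mu_{ac}+\mu_{bc}$ |
| $\tau_2$ | $bcad+bcda$ | $4,0,2,4$ | $bcad$ | $bcda$ | $\mu_{ab}+\mu_{ac}+\mu_{ad}+\mu_{bd}+\mu_{cd}$ |
| $\tau_3$ | $abcd+2\cdot bcda$ | $3,0,3,6$ | $bacd$ | $bcad$ | $\mu_{ab}+\mu_{ac}+\mu_{ad}+\mu_{bc}$ |

In each row exactly two values of $t$ are tied, and near the profile their difference is $\ell$. Each $\ell$ is positive at $abcd$ and negative at $dcba$, so its zero set meets $\Delta$. By convexity it does so arbitrarily close to the normalised profile. Each row therefore describes a wall.

We have $\mu(\delta_1)=\mu(\delta_3)=2u_{ac}$ and $\mu(\delta_2)=2u_{ad}$. Hence
$$\ell_2(\delta_1)=\ell_3(\delta_2)=\ell_1(\delta_3)=2,\qquad\ell_1(\delta_2)=0.$$
So the three walls lie in one strongly connected component, and (1) fails for $\tau_1,\tau_2$ under every scaling. Lemma 3 gives a forced cycle. Its construction uses only large generic profiles, where all four scores differ. So it is also a forced cycle on unrestricted rankings.

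**STV.** With three candidates, STV is determined by comparisons of the first-place shares $f_a,f_b,f_c$ and by the signs of the margins. It is thus asymptotically polyhedral. Where $c$ is eliminated first and $a,b$ are tied, it has the wall $\tau_1=(abc,bac,\mu_{ab})$. Where $f_a>1/2$ and $f_b=f_c$, it has the wall $\tau_2=(abc,acb,f_b-f_c)$. Exchanging $a$ and $c$ gives the walls $\tau_3=(cba,bca,\mu_{cb})$ and $\tau_4=(cba,cab,f_b-f_a)$. Then
$$\ell_2(\delta_1)=\ell_4(\delta_3)=-1,\qquad\ell_3(\delta_2)=\ell_1(\delta_4)=-2,\qquad\ell_1(\delta_2)=0.$$
Again (1) fails inside a strongly connected component, and Lemma 3 gives a forced cycle. ∎

### B Proof of Corollary 2

All five rules are neutral and majority consistent. By Theorem 3, it suffices to find for each a unique outcome that is not a Kemeny ranking. Every antisymmetric array of even integers lies in $\Lambda$, so we only specify margins. A Kemeny ranking minimises the *cost*, which is the total margin of the strict majorities that it contradicts.

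**Ranked Pairs, Schulze and Split Cycle.** Take
$$\mu_{cd}=6,\quad\mu_{bd}=8,\quad\mu_{da}=10,\quad\mu_{ab}=12,\quad\mu_{ac}=14,\quad\mu_{bc}=16.$$
Ranked Pairs fixes the four largest margins and returns $dabc$. For Schulze's rule, $d$ has a path of strength $10$ to every other candidate, while paths into $d$ have strength at most $8$. Split Cycle discards exactly the majorities $cd$ and $bd$. So under both rules $d$ is the unique winner, and the remaining candidates follow in their majority order $abc$. The ranking $dabc$ has cost $14$, whereas $abcd$ has cost $10$.

**Slater.** Change $\mu_{da}$ to $18$. The only majority common to all majority cycles is $da$, and removing it leaves none. So the unique Slater ranking is $abcd$. It now has cost $18$, whereas $dabc$ has cost $14$.

**Copeland.** With five candidates, take $\mu_{ba}=\mu_{ac}=\mu_{ad}=\mu_{ae}=\mu_{ce}=2$, and let all other pairs be tied. The numbers of wins minus losses of $a,b,c,d,e$ are $2,1,0,-1,-2$. So the unique Copeland ranking is $abcde$. It has cost $2$, whereas $bacde$ has cost $0$. ∎
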